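# The inner cost of the truncated regularized Newton method at singular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Li (Comput. Optim. Appl. 43:119–131, 2009) proved that the truncated regularized Newton method converges quadratically on convex functions with a Lipschitz Hessian and a local error bound, even at singular solutions. In this paper, we determine how many conjugate gradient steps this convergence costs, asymptotically, in exact arithmetic and independently of the dimension. Our unit is the worst-case cost of an outer iteration at a nonsingular solution with the same condition number. Under the assumptions of Li and Li, an outer iteration costs a bounded number of units, so the method converges linearly in Hessian-vector products. The cost is at most 1 for analytic functions, at most 2 for functions with a Hölder continuous third derivative, and at most $\delta+1$ when the Hessian at the solution has nullity $\delta$. We construct convex functions on a Hilbert space that attain each bound along an entire run. Finally, we show that the exponent 2 in the truncation rule cannot be raised. With any larger exponent, the gradient norm after $W$ products can be $\exp(-\Theta(\sqrt W))$.

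**Keywords** Convex minimization · Truncated regularized Newton method · Conjugate gradient method · Lower bounds

## 1 Introduction

Let $H$ be $R^n$ or, more generally, a real Hilbert space, with inner product written $x^Ty$. We study the problem

$$\min f(x),\quad x\in H, \tag{1.1}$$

near a point $\bar x$ of its solution set $X$, under the following conditions.

**Assumption A**

(i) $f$ is convex and of class $C^2$, with gradient $g$ and Hessian $G$.

(ii) $G$ is Lipschitz continuous on $H$ with constant $L>0$.

(iii) There is $c_0>0$ such that $\|g(x)\|\ge c_0\,\mathrm{dist}(x,X)$ for all $x$ near $\bar x$.

The regularized Newton method of Li, Fukushima, Qi and Yamashita [9] takes its direction from the system $(G+C_1\|g\|I)d=-g$. It converges quadratically under Assumption A, whether or not $G(\bar x)$ is singular. Following the truncated Newton idea [5], Li and Li [10] solve this system by conjugate gradients (CG) and stop when the residual falls below $C\|g\|^2$. They proved that this truncated regularized Newton (TRN) method keeps the quadratic rate. Measured by the order of convergence, singularity therefore costs nothing.

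The purpose of truncation, however, is to save inner iterations, each of which needs a Hessian-vector product. The only bound on their number in [10] is the dimension $n$. Near a singular solution the system has condition number of order $1/\|g\|$. The usual CG estimate, on which complexity analyses such as [12] rest, then gives $O(\|g\|^{-1/2}\log(1/\|g\|))$ steps.

Rebjock and Boumal [11] analyzed truncated CG at nonisolated minima within a trust-region method. They proved superlinear convergence for tolerances $\|g\|^\beta$ with $1<\beta<2$, and showed that their analysis cannot be extended to $\beta=2$. For a single linear system, the delay caused by small eigenvalues was estimated by Axelsson and Lindskog [1], and Kelner et al. [8] gave upper and lower bounds for several eigenvalue clusters. These results do not say which systems actually arise along a Newton sequence.

In this paper, we find the worst-case inner cost of the TRN method. Under Assumption A, the nonzero spectrum of $G(\bar x)$ lies in an interval $[m,M]$ with $0<m<M$ (see the proof of Lemma 3.1). Put

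$$\kappa=\frac Mm,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \delta=\dim\ker G(\bar x),\qquad \ell(x)=\frac{\log\|g(x)\|}{\log q}.$$

To leading order, $\ell(x)$ is the worst-case number of inner iterations near a nonsingular solution. Let $N(x)$ be the number that the TRN method performs at $x$, and define the *cost factor*

$$\omega=\limsup_{x\to\bar x,\ x\notin X}\frac{N(x)}{\ell(x)} .$$

We prove that $\omega$ is bounded in terms of $m,M,L,C,C_1$ alone, and we obtain the following sharp bounds.

| Condition in addition to Assumption A | Upper bound on $\omega$ | Attained |
|---|---|---|
| $X$ affine, e.g. $f$ real analytic on $H$ | $1$ | by a quadratic |
| Hölder continuous third derivative | $2$ | by a $C^\infty$ function |
| $\delta<\infty$ | $\delta+1$ | for every $\delta$ |
| $C\le C_1$, both small; $m,M,L$ fixed | $O(C_1^{-1/2}\log(1/C))$ | in order of magnitude, for suitable $m,M,L$ |

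At a nonsingular solution, $C$ and $C_1$ do not enter the leading term of the worst-case cost. At a singular solution they do, and we show that a sufficiently large $C$ removes the penalty. We also show that a tolerance $C\|g\|^\beta$ with $\beta>2$ raises the worst-case cost from order $\log(1/\|g\|)$ to order $\log^2(1/\|g\|)$.

Since $N(x)\le n$ in $R^n$, these asymptotic questions concern large dimensions, which is why we work in a Hilbert space. Every finite part of our examples can be reproduced exactly in finite dimension.

Section 2 recalls the method and some properties of CG. We prove the upper bounds in Sect. 3 and construct the examples in Sect. 4.

## 2 The algorithm

We state the method with a general exponent $\beta\ge2$ in the truncation rule. The method of [10] has $\beta=2$, and this value is understood unless we say otherwise.

**Algorithm (TRN method)**

**Initialization** Choose $\sigma\in(0,\frac12)$, $\rho\in(0,1)$, $C,C_1>0$ and $x_0\in H$. Put $k=0$.

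**Step 0** Put $g=g(x_k)$ and $\gamma=\|g\|$, and stop if $\gamma=0$. Put
$$\mu=C_1\gamma,\quad B=G(x_k)+\mu I,\quad \eta=\min\{C\gamma^\beta,\gamma/2\},\quad p_0=0,\quad r_0=s_0=-g .$$

**Step 1** For $i=0,1,\dots$, compute $\alpha_i=\|r_i\|^2/s_i^TBs_i$ and
$$p_{i+1}=p_i+\alpha_is_i,\qquad r_{i+1}=r_i-\alpha_iBs_i,\qquad s_{i+1}=r_{i+1}+\frac{\|r_{i+1}\|^2}{\|r_i\|^2}s_i .$$

**Step 2** Leave Step 1 at the first index $N=N(x_k)$ with $\|r_N\|\le\eta$, and put $d=p_N$.

**Step 3** Take the least integer $j\ge0$ with $f(x_k+\rho^jd)\le f(x_k)+\sigma\rho^jg^Td$. Put $x_{k+1}=x_k+\rho^jd$, increase $k$ by one and return to Step 0.

A subscript $k$ on $g,G,\gamma,\mu,\eta,B,N,\ell$ refers to the point $x_k$. The number of Hessian-vector products used to reach $x_k$ is $W_k=N_0+\dots+N_{k-1}$.

Let $\mathcal P_i$ be the set of real polynomials $P$ of degree at most $i$ with $P(0)=1$. Write $u_i=\|r_i\|^{-2}$ when $r_i\ne0$. We end the section with standard facts about CG [3, 7, 13].

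**Lemma 2.1** *The following hold as long as the quantities involved are defined.*

(i) *The $r_i$ are mutually orthogonal and the $s_i$ are $B$-conjugate. Moreover, $s_i^TBs_i\le r_i^TBr_i$ and $u_is_i=\sum_{j\le i}u_jr_j$.*

(ii) *We have $r_i=-g-Bp_i=-P_i(B)g$, where $P_i$ minimizes $\|B^{-1/2}P(B)g\|$ over $\mathcal P_i$. The zeros of $P_i$ are the eigenvalues of the compression of $B$ to $\mathrm{span}\{g,\dots,B^{i-1}g\}$.*

(iii) *We have $r_i^Tp_i=0$ and $\|p_i\|\le\|B^{-1}g\|$.*

(iv) *We have $\min_{P\in\mathcal P_i}\|P(B)g\|^2=(u_0+\dots+u_i)^{-1}$.*

## 3 Upper bounds for the TRN method

In this section Assumption A holds, and asymptotic notation refers to $x\to\bar x$ with $x\notin X$. We first describe the system solved at $x$. Put $K=1+2L/(mC_1)$.

**Lemma 3.1** *There are numbers $m'\to m$ and $M'\to M$ such that the following hold near $\bar x$.*

(i) *The spectrum of $B$ lies in $[\mu,K\mu]\cup[m',M']$. The spectral projector $\Pi$ of the first interval has rank $\delta$.*

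(ii) *We have $\|\Pi g\|\le2Lm^{-2}\gamma^2$ and $\|B^{-1}g\|\le(K+1)\gamma/m$.*

(iii) *If the third derivative of $f$ is Hölder continuous near $\bar x$ with exponent $\nu\in(0,1]$, the first interval can be replaced by $[\mu,\mu+O(\gamma^{1+\nu})]$.*

(iv) *If $X$ is affine, then $\Pi g=0$.*

*Proof* Let $x^*\in X$ be near $\bar x$ and put $\mathcal K=\ker G(x^*)$. Since $g$ vanishes on the convex set $X$, we have $X\subset x^*+\mathcal K$. For $v\perp\mathcal K$ it follows that $\mathrm{dist}(x^*+tv,X)=|t|\|v\|$, and the error bound gives $\|G(x^*)v\|\ge c_0\|v\|$. Thus the nonzero spectrum of $G(x^*)$ is at least $c_0$. By continuity of $G$, it lies in $[m-o(1),M+o(1)]$.

Now let $x^*$ be the projection of $x$ onto $X$, and put $h=x-x^*$. For $v\in\mathcal K$, the error bound gives $\mathrm{dist}(x^*+tv,X)=O(t^2)$. As $h^T(x'-x^*)\le0$ for all $x'\in X$, we get $h\perp\mathcal K$. Hence
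$$\gamma\ge\|G(x^*)h\|-\tfrac L2\|h\|^2\ge(m-o(1))\|h\| .$$
The inequality $\|G(x)-G(x^*)\|\le L\|h\|$ now locates the spectrum of $B$ and gives $\|\Pi G(x)\|\le L\|h\|$. The projector $\Pi$ converges in norm to the projector onto $\ker G(\bar x)$. This proves (i).

From $\|g-G(x)h\|\le\frac L2\|h\|^2$ we get $\|\Pi g\|\le\frac32L\|h\|^2$. Together with $\|B^{-1}g\|\le\|\Pi g\|/\mu+\gamma/m'$, this proves (ii).

For (iii), let $w$ be a unit vector in the range of $\Pi$, and let $v$ be its projection onto $\mathcal K$. Since $\|G(x^*)w\|\le2L\|h\|$, we have $\|w-v\|=O(\gamma)$. The function $v^TG(\cdot)v$ is nonnegative and vanishes at $x^*$, so its gradient vanishes there too (this observation also appears in [4]). Therefore $v^TG(x)v=O(\gamma^{1+\nu})$, and
$$w^TG(x)w\le2v^TG(x)v+O(\gamma^2)=O(\gamma^{1+\nu}).$$

If $X$ is affine, the estimate $\mathrm{dist}(x^*+tv,X)=O(t^2)$ shows that $X=x^*+\mathcal K$. By convexity, $f$ is invariant under translations in $\mathcal K$. Hence $g\perp\mathcal K$, and $\mathcal K$ is the range of $\Pi$. This proves (iv). □

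The next lemma is the local convergence result of [9, 10]. We repeat the short argument because we need it in a Hilbert space.

**Lemma 3.2** *Let $\beta\ge2$. Near $\bar x$ the unit step is accepted, $\|d\|=O(\gamma)$ and $\|g(x+d)\|=O(\gamma^2)$. Consequently, a run started close enough to $\bar x$ stays close to $\bar x$ and converges to a solution.*

*Proof* Lemmas 2.1(iii) and 3.1(ii) give $\|d\|=O(\gamma)$. Hence $\|g(x+d)\|\le\eta+\mu\|d\|+\frac L2\|d\|^2=O(\gamma^2)$. Moreover,
$$-g^Td=d^TBd\ge\frac{\|Bd\|^2}{M'}\ge\frac{\gamma^2}{4M'},\qquad f(x+d)-f(x)\le\tfrac12g^Td+O(\gamma^3).$$
Since $\sigma<\frac12$, the unit step is accepted. □

CG does not minimize the residual norm, so a good polynomial does not by itself make the test in Step 2 succeed. The following lemma limits how long the residuals can stay above the tolerance. Put $\kappa'=M'/m'$, $u_{-1}=0$ and $s_{-1}=0$.

**Lemma 3.3** *Let $-1\le a<b<N(x)$. If $\|\Pi r_i\|^2\le\eta^2/(10\kappa')$ for $a<i\le b$, then*
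$$u_{a+1}+\dots+u_b\le2\kappa'(u_a+u_b).$$

*Proof* Call the sum $S$, and note that $u_i<\eta^{-2}$ for $i<N(x)$. By induction on $b$, the sum without its last term is at most $4\kappa'\eta^{-2}$. So $S\le5\kappa'\eta^{-2}$. By Lemma 2.1(i), the vector
$$v=\sum_{a<i\le b}u_ir_i=u_bs_b-u_as_a$$
satisfies $\|v\|^2=S$ and $v^TBv\le M'(u_a+u_b)$. Also $\|\Pi v\|^2\le S^2\eta^2/(10\kappa')\le S/2$, so $v^TBv\ge m'S/2$. □

We can now bound the cost factor.

**Theorem 3.4** *Under Assumption A, the following statements hold for $\beta=2$.*

(i) *If $\delta<\infty$, then $\omega\le\delta+1$.*

(ii) *If $f$ has a Hölder continuous third derivative near $\bar x$, then $\omega\le2$.*

(iii) *If $X$ is affine, or if $C$ exceeds a threshold depending only on $m,M,L,C_1$, then $\omega\le1$.*

(iv) *In all cases, with $\log^+=\max\{\log,0\}$,*
$$\omega\le3+12\kappa\log\frac1q+\frac{\sqrt K}2\log^+\frac{16L\sqrt{K\kappa}}{Cm^2}. \tag{3.1}$$

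*For $\beta>2$, we have $N(x)=O(\ell(x)^2)$.*

*Proof* Let $Q_j\in\mathcal P_j$ be the scaled Chebyshev polynomial of $[m',M']$. It is bounded by $1$ on $[0,M']$ and by $2(q+o(1))^j$ on $[m',M']$. Let $R\in\mathcal P_J$ have its zeros in $[\mu,K\mu]$, and suppose that $|R|\le e$ on the spectrum of $B$ in that interval. As in [1], we use the product $P=RQ_j$, which satisfies
$$\|P(B)g\|\le e\|\Pi g\|+2(M'/\mu)^J(q+o(1))^j\gamma . \tag{3.2}$$
For fixed $J$ and $\varepsilon>0$, the choice $j=\lceil(J+1+\varepsilon)\ell\rceil$ makes the last term $O(\gamma^{2+\varepsilon/2})$. On the other hand, Lemma 2.1(iv) shows that
$$N(x)>J+j\quad\Longrightarrow\quad\eta\le\sqrt{J+j+1}\,\|P(B)g\| . \tag{3.3}$$
Hence $\omega\le J+1$ whenever $e\|\Pi g\|=O(\gamma^{2+\nu})$ for some $\nu>0$.

For (i), let $R$ vanish at the $\delta$ small eigenvalues, so that $e=0$. For (ii), take $R(z)=1-z/\mu$, for which $e=O(\gamma^\nu)$ by Lemma 3.1(iii). For affine $X$, take $R=1$ and use Lemma 3.1(iv).

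Next consider large $C$. For every $i$,
$$\|\Pi r_i\|\le\|\Pi g\|+K\mu\|B^{-1}g\|\le c\gamma^2,$$
where $c$ depends only on $m,L,C_1$. Let $C\ge5c\sqrt\kappa$ and $j=\lceil(1+\varepsilon)\ell\rceil$, and suppose that $N(x)>j$. Lemma 3.3 with $a=-1$ gives $u_0+\dots+u_j\le2\kappa'\eta^{-2}$. By Lemma 2.1(iv) and (3.2) with $R=1$, the same sum is at least $(2c\gamma^2)^{-2}$. Thus $C^2\le8\kappa'c^2$, a contradiction. This completes (iii).

For (iv), let $R$ be the scaled Chebyshev polynomial of $[\mu,K\mu]$, for which we may take $e=2\exp(-2J/\sqrt K)$. Let $J$ be the last term of (3.1) rounded up, and put $i_0=J+\lceil(J+2)\ell\rceil$. For $i\ge i_0$, Lemma 2.1(ii) and (3.2) give
$$\|\Pi r_i\|\le\sqrt{K\mu}\,\|B^{-1/2}r_i\|\le\sqrt K\,\|P(B)g\|\le\Big(\frac C{4\sqrt\kappa}+o(1)\Big)\gamma^2 .$$
So Lemma 3.3 applies whenever $i_0\le a<b<N(x)$.

Suppose that $N(x)>i_0+2w$ for an integer $w\ge1$. Put $i_1=i_0+w$ and $U_l=\sum_{|i-i_1|\le l}u_i$. For $1\le l\le w$, the lemma yields
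$$U_{l-1}\le2\kappa'(u_{i_1-l}+u_{i_1+l})=2\kappa'(U_l-U_{l-1}).$$
Thus $U_l\ge(1+\frac1{2\kappa'})U_{l-1}$, while $U_{w-1}\le4\kappa'\eta^{-2}$. Also $U_0\ge1$ near $\bar x$, because $\|r_i\|^2\le M'\gamma^2/\mu$ by Lemma 2.1(ii). Since $\log(1+\frac1{2\kappa'})\ge\frac1{3\kappa'}$, we obtain $w\le(6\kappa+o(1))\log(1/\gamma)$. Hence $\omega\le J+2+12\kappa\log(1/q)$, which proves (iv).

Finally, let $\beta>2$. Take the same $R$ with $J=\lceil\frac\beta2\sqrt K\log(1/\gamma)\rceil$. A suitable $j=O(\ell^2)$ makes the right side of (3.2) $O(\gamma^{\beta+2})$, and (3.3) gives $N(x)\le J+j$. □

If $f$ is real analytic on $H$, then $X$ contains the line through any two of its points, so part (iii) applies. All test problems in [10] are real analytic, and so they cannot display the penalty found in Sect. 4.

Theorem 3.4 gives a linear rate in Hessian-vector products.

**Corollary 3.5** *Let $\beta=2$, and let $\bar\omega>0$ be an upper bound on $\omega$. Every infinite run converging to $\bar x$ satisfies $\limsup_k\gamma_k^{1/W_k}\le q^{1/\bar\omega}$.*

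*Proof* Put $\Sigma_k=\ell_0+\dots+\ell_{k-1}$. Lemma 3.2 gives $\ell_{j+1}-\ell_j\ge\ell_j-O(1)$. Summing over $j$, and using the definition of $\omega$, we get
$$\Sigma_k\le(1+o(1))\ell_k,\qquad W_k\le(\bar\omega+o(1))\Sigma_k . \tag{3.4}$$
The claim follows because $\gamma_k=q^{\ell_k}$. □

## 4 Examples attaining the bounds

Fix $\kappa>1$. Let $Y=L^2[1,\kappa]$ with normalized Lebesgue measure, and let $A$ be multiplication by the variable $\lambda$. Our examples are defined on $H=E\times Y$, where $E$ is $R^\delta$ or the space of square-summable sequences. We write
$$x=(t,y),\qquad \tau=\tau(y)=\sqrt{y^TAy},$$
and subscripts $t$ and $y$ denote the two components of a vector.

We say that a run has *exact factor* $\omega_0$ if it converges to a point at which Assumption A holds with $M/m=\kappa$, and
$$N_k/\ell_k\to\omega_0,\qquad \gamma_k^{1/W_k}\to q^{1/\omega_0}.$$

For $\beta=2$ and $b>0$, the method applied to $bf$ with constants $(C,C_1)$ coincides with the method applied to $f$ with constants $(bC,C_1)$. We may therefore assume that $C$ is small whenever the scale of $f$ is free.

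The right-hand sides of successive Newton systems depend on all earlier truncations, so we cannot choose them freely. Instead, we treat the whole run as one polynomial in $A$ and count its zeros near the origin.

**Lemma 4.1** *Let $\beta\ge2$. Suppose that an infinite run converges to a point $\bar x$ at which Assumption A holds and $G(\bar x)=\mathrm{diag}(0,aA)$ with $a>0$. Suppose also that $\operatorname{ess\,inf}|y_0|>0$, that $\|y_k\|=O(\gamma_k)$, and that*
$$y_{k+1}=S_k(A)y_k,\qquad S_k\in\mathcal P_{N_k}.$$
*If, for large $k$, the polynomial $S_k$ has at least $\delta_k$ complex zeros of modulus $O(N_k\gamma_k)$, then*
$$W_k\ge(1-o(1))\Big(\ell_k+\sum_{j<k}\delta_j\ell_j\Big). \tag{4.1}$$
*If moreover $\beta=2$ and $\delta_k=\delta=\dim E<\infty$, the run has exact factor $\delta+1$.*

*Proof* Let $S\in\mathcal P_W$. Let $\Phi$ map the complement of $[1,\kappa]$ in the Riemann sphere conformally onto the unit disc, with $\Phi(\infty)=0$. Then $|\Phi(0)|=q$. The function $S\Phi^W$ is analytic on that complement, so it is bounded by $\max_{[1,\kappa]}|S|$. Expansion in Legendre polynomials bounds this maximum by $(W+1)\|S\|_Y$. If $z_1,z_2,\dots$ are zeros of $S$ in the unit disc, Jensen's inequality on that disc gives
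$$q^W\le(W+1)\|S\|_Y\prod_i|z_i| .$$

Apply this to $S=S_0\cdots S_{k-1}$ and $W=W_k$. Here $\|S\|_Y=O(\|y_k\|)=O(\gamma_k)$. Since $N_j=O(\ell_j^2)$ by Theorem 3.4, the small zeros of $S_j$ have modulus at most $\gamma_j^{1-o(1)}$. Taking logarithms gives (4.1).

Under the additional hypotheses, (3.4) holds with $\bar\omega=\delta+1$. Combining it with (4.1), we obtain $\ell_k\sim\Sigma_k$ and $W_k\sim(\delta+1)\Sigma_k$. Then $N_k=W_{k+1}-W_k\sim(\delta+1)\ell_k$ as well. □

With $E=\{0\}$, the lemma shows that $f=\frac12y^TAy$ has runs with exact factor 1. The other examples are first defined locally and then extended as follows.

**Lemma 4.2** *Let $\Psi$ be defined for $\|x\|\le3$, with $|\Psi|\le c\tau^2$. Suppose that its first and second derivatives are bounded by $c$ and that its second derivative is $c$-Lipschitz. Let $\epsilon>0$ be small enough in terms of $c$ and $\kappa$, and suppose that $\frac12\tau^2+\epsilon\Psi$ is convex on this ball. Then there is a convex $f$ on $H$ such that:*

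(i) *$f=\frac12\tau^2+\epsilon\Psi$ on the unit ball, and $f$ is $C^\infty$ if $\Psi$ is;*

(ii) *$G$ is Lipschitz with a constant depending only on $c$ and $\kappa$;*

(iii) *$X=\{(t,0):\|t\|\le1\}$, and $\|g(x)\|\ge\frac14\mathrm{dist}(x,X)$ on the unit ball.*

*Proof* Let $\zeta_0$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ for $\|x\|\le2$ and to $0$ for $\|x\|\ge\frac52$. Let $\vartheta$ be smooth and convex, zero on $[0,1]$ and positive beyond, with $\vartheta''=1$ on $[\frac32,\infty)$. Put
$$f=\tfrac12\tau^2+\epsilon\zeta_0\Psi+\vartheta(\|x\|).$$
The last term is convex. For $\|x\|\ge2$ its Hessian is at least $\frac14I$, which dominates that of $\epsilon\zeta_0\Psi$. So $f$ is convex, and (i) and (ii) are clear. For small $\epsilon$ we have $f\ge\frac14\|y\|^2+\vartheta(\|x\|)$, which identifies $X$. The error bound follows from $f(x)\le\|g(x)\|\,\mathrm{dist}(x,X)$. □

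Our first singular example is the quadratic-over-linear function. Like the example in [11, Remark 4.13], it is a quadratic in $y$ whose scale varies along the solution set.

**Theorem 4.3** *Let $\beta=2$ and $C,C_1>0$. There are $b,\epsilon>0$ and a $C^\infty$ function on $R\times Y$ that satisfies Assumption A at the origin and near it equals*
$$f(t,y)=b\,\frac{y^TAy}{2(1+\epsilon t)},$$
*such that every run started close enough to the origin with $\operatorname{ess\,inf}|y_0|>0$ has exact factor 2.*

*Proof* Apply Lemma 4.2 to $\Psi=-t\tau^2/(2+2\epsilon t)$, whose bounds are uniform for $\epsilon\le\frac16$. By scaling, we may take $b=1$ and $C\le\epsilon/(6\kappa)$. By Lemma 3.2, the run takes unit steps and converges to a solution near the origin. With $a=1/(1+\epsilon t)$, we have
$$g=\big(-\tfrac12\epsilon a^2\tau^2,\ aAy\big),\qquad Gv=\big(-\epsilon a^2y^TA(v_y-\epsilon av_ty),\ aA(v_y-\epsilon av_ty)\big). \tag{4.2}$$

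Let $P=P_N$ and $\pi(z)=(1-P(z+\mu))/(z+\mu)$, so that $d=-\pi(G)g$. By (4.2), the $y$-component of $G^jg$ is $y$ times a polynomial in $\lambda$ that has degree at most $j+1$ and vanishes at $0$. Hence $y+d_y=S(A)y$ with $S\in\mathcal P_N$. In particular $y_k$ never vanishes, so the run is infinite. By Lemma 4.1, it remains to find a zero of $S$ of modulus $O(N\gamma)$.

The vector $(1,\epsilon ay)$ lies in the null space of $G$, so it spans the range of $\Pi$. Its inner product with $g$ is $\frac12\epsilon a^2\tau^2$. Since $\gamma^2\le(\kappa+o(1))a^2\tau^2$, we have $\|\Pi g\|\ge\epsilon\gamma^2/(3\kappa)\ge2\eta$. The test in Step 2 therefore forces $|P(\mu)|\le\frac12$, that is,
$$\frac1{2\mu}\le\pi(0)\le\frac3{2\mu}.$$

Write $\pi(z)=\pi(0)+z\pi_1(z)$ and $v=\pi_1(G)g$. Then $d=-\pi(0)g-Gv$, and (4.2) gives
$$S'(0)=-a\pi(0)+\epsilon a^2v_t .$$
We bound the two spectral parts of $v$ separately. First, $\|Gv\|\le\|d\|+\pi(0)\gamma=O(1)$, so $\|(I-\Pi)v\|=O(1)$. Second, all zeros of $P$ are at least $\mu$, so $|P'(\mu)|\le N/\mu$. From $\mu\pi'(0)=-P'(\mu)-\pi(0)$ we get $\|\Pi v\|=|\pi'(0)|\,\|\Pi g\|=O(N)$.

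As $N=O(\log(1/\gamma))$, it follows that $|S'(0)|\ge1/(4\mu)$ for small $\gamma$. Since $-S'(0)$ is the sum of the reciprocals of the zeros of $S$, one zero has modulus at most $4N\mu$. □

By Theorem 3.4(ii), a factor above 2 requires a less regular function. As in [2], we prescribe the iterates first and interpolate afterwards. Here the interpolant must be convex and constant on a ball of $E$.

Let $\Xi$ be a diagonal operator on $E$ with entries in $(0,1]$. From now on we write $v=\Xi^{1/2}t$, $v_k=\Xi^{1/2}t_k$ and $\tau_k=\tau(y_k)$.

**Lemma 4.4** *There are constants $\epsilon_0\in(0,\frac15]$, $\epsilon\in(0,1]$ and $L$, depending only on $\kappa$, with the following property. Suppose that $x_k=(t_k,y_k)$ and $e_k\in E$, $k\ge0$, satisfy*
$$\|x_k\|\le\tfrac12,\quad\|v_k\|\le\epsilon_0,\quad\|e_k\|\le1,\quad0<\tau_{k+1}\le\tau_k/8,\quad\|v_{k+1}-v_k\|\le\tau_k . \tag{4.3}$$
*Put $a_k=1+2\epsilon\|v_k\|^2$. Then there is a convex $f$ with $L$-Lipschitz Hessian that has property (iii) of Lemma 4.2 and satisfies $f(x_k)=\frac12a_k\tau_k^2$ and*
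$$g_k=\big(\epsilon\epsilon_0\tau_k^2\,\Xi^{1/2}e_k,\ a_kAy_k\big),\qquad G_k=\mathrm{diag}\big(\epsilon(\tau_k+2\tau_k^2)\Xi,\ a_kA\big). \tag{4.4}$$

*Proof* Put $n_k=(\tau^2+\|v-v_k\|^2)^{1/2}$. Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. For $y\ne0$, define
$$\Psi=\tau^2\|v\|^2+\tau^2(n_0-\tau)+\sum_{k\ge0}\chi(\tau/\tau_k)\,\tau^2(n_{k+1}-n_k)+\sum_{k\ge0}b_k,$$
$$b_k=\chi\Big(\frac{(\|v-v_k\|^2+(\tau-\tau_k)^2)^{1/2}}{\tau_k}\Big)\,\big(\epsilon_0\tau_k^2e_k-2\tau^2v_k\big)^T(v-v_k).$$
The first sum telescopes. At each point, $\Psi$ equals $\tau^2\|v\|^2+\tau^2(n_k-\tau)$ for some $k$, plus at most one correction. The correction is either $\chi(\tau/\tau_k)\tau^2(n_{k+1}-n_k)$, where $\tau_k/4\le\tau\le\tau_k/2$, or $b_k$, where $\tau_k/2\le\tau\le3\tau_k/2$.

We estimate derivatives in $(v,y)$ for $\|v\|,\|y\|\le3$, with constants $c$ depending only on $\kappa$. We have $|n_{k+1}-n_k|\le\tau_k$. For $1\le j\le3$, the $j$th derivatives of $n_k$ and $\tau$ are bounded by $c\tau^{1-j}$. Hence the $j$th derivative of either correction is bounded by $c\tau^{3-j}$ for $0\le j\le3$. It follows that
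$$|\Psi|\le c\tau^2,\qquad\|D_vD_y\Psi\|\le c\tau,\qquad\|D^j\Psi\|\le c\quad(1\le j\le3).$$
Any segment can be perturbed to avoid the subspace $y=0$. So $\Psi$ extends across this subspace with a Lipschitz second derivative.

Each $n_k$ is convex in $v$, and the first type of correction produces a convex combination of $n_k$ and $n_{k+1}$. On the support of $b_k$,
$$D_v^2(\tau^2n_k)\succeq\frac{\tau^4}{n_k^3}I\succeq\frac{\tau_k}{128}I,\qquad\|D_v^2b_k\|\le c\epsilon_0\tau_k .$$
For small $\epsilon_0$ we therefore have $D_v^2\Psi\succeq2\tau^2I$ everywhere. The second derivative of $\frac12\tau^2+\epsilon\Psi$ in a direction $(\dot v,\dot y)$ is then at least
$$2\epsilon\tau^2\|\dot v\|^2-2c\epsilon\tau\|\dot v\|\|\dot y\|+(1-c\epsilon)\|\dot y\|^2,$$
which is nonnegative for small $\epsilon$. Since $\|\Xi\|\le1$, Lemma 4.2 applies in the variables $(t,y)$.

Finally, near $x_k$ we have
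$$\Psi=\tau^2\|v_k\|^2+\epsilon_0\tau_k^2e_k^T(v-v_k)+\tau^2\|v-v_k\|^2+\tau^2(n_k-\tau).$$
This gives the value $f(x_k)$ and (4.4). □

We now choose the data so that CG must locate all the small eigenvalues present in the gradient before it can stop.

**Lemma 4.5** *There are $c_1,c_2>0$, depending only on $\kappa$, with the following property. Let $\beta\ge2$ and $\xi=\min\{C_1,\frac12\}$. Suppose that positive integers $\delta(\gamma)$ satisfy*
$$C\gamma^{\beta-2}\le c_1\sqrt\xi\,\exp\big(-c_2\sqrt{C_1}\,\delta(\gamma)\big) \tag{4.5}$$
*for all small $\gamma>0$. Then some function from Lemma 4.4 has a run that satisfies the hypotheses of Lemma 4.1 with $\delta_k=\delta(\gamma_k)$ and $a\in[1,1.1]$. If $\delta(\gamma)$ is a constant $\delta$, we can take $E=R^\delta$.*

*Proof* Let $Z_1=\{1\}$. For $j\ge2$, let $Z_j$ consist of the $j$ extremal points of the Chebyshev polynomial of degree $j-1$ on $[\xi,1]$. Let the diagonal of $\Xi$ list $Z_\delta$ in the constant case, and $\bigcup_jZ_j$ otherwise.

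*The sequence.* Take $t_0=0$, and let $y_0$ be a small positive constant function. Given $x_k$, define $g_k$ and $G_k$ by (4.4) with $e_k=\sqrt\xi\,\Xi^{-1/2}w$, where $w$ is a unit vector chosen below. Apply Steps 0–2 to these data and put $x_{k+1}=x_k+d$.

The $t$-component of $g_k$ is $g_t=\epsilon\epsilon_0\sqrt\xi\,\tau_k^2w$. Thus $\gamma_k$, $\eta_k$, $\delta_k$ and $B_k$ do not depend on $w$. As long as $x_k$ is small, we also have $\tau_k\le\gamma_k\le2\sqrt\kappa\,\tau_k$.

Let $B_t$ be the first block of $B_k$, and let $z_1<\dots<z_{\delta_k}$ be its eigenvalues on the coordinates listed in $Z_{\delta_k}$. Let $L_i$ be the Lagrange polynomials of these nodes, and put $\Lambda=\sum_i|L_i(0)|$. Following Greenbaum [6], we support $w$ on these coordinates and take $w_i^2=|L_i(0)|/\Lambda$. For $R\in\mathcal P_{\delta_k-1}$, the Cauchy–Schwarz inequality gives
$$1=\sum_iL_i(0)R(z_i)\le\Lambda\|R(B_t)w\| .$$

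If $\delta_k=1$, then $\Lambda=1$. Otherwise $\Lambda=T_{\delta_k-1}(1+2h)\le\exp(2\delta_k\sqrt h)$, where $T_j$ is the Chebyshev polynomial and
$$h=\frac{z_1}{z_{\delta_k}-z_1}\le2\Big(\xi+\frac{\mu_k}{\epsilon\tau_k}\Big)\le\frac{6\sqrt\kappa\,C_1}\epsilon .$$
Put $c_1=\epsilon\epsilon_0/(8\kappa)$ and $c_2=2(6\sqrt\kappa/\epsilon)^{1/2}$. Then (4.5) implies
$$\|R(B_t)g_t\|\ge2\eta_k\qquad\text{for all }R\in\mathcal P_{\delta_k-1}. \tag{4.6}$$

*The sequence is a run.* Let $r=-P(B_k)g_k$ be the final CG residual, with $P=P_{N_k}$. Taking $R=1$ in (4.6) gives $\|r\|\le\|g_t\|$. Hence
$$\|v_{k+1}-v_k\|=\|\Xi^{1/2}B_t^{-1}(g_t+r_t)\|\le\frac{2\|g_t\|}{\epsilon\tau_k\sqrt\xi}=2\epsilon_0\tau_k .$$
The second block of the Newton system reads
$$(a_kA+\mu_kI)y_{k+1}=\mu_ky_k-r_y . \tag{4.7}$$
So $\tau_{k+1}=O(\tau_k^2)$. Moreover $y_{k+1}=S_k(A)y_k\ne0$, where $S_k\in\mathcal P_{N_k}$ is given by
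$$(z+\mu_k)S_k(z/a_k)=\mu_k+zP(z+\mu_k). \tag{4.8}$$

If $y_0$ is small enough, (4.3) follows by induction. Let $f$ be given by Lemma 4.4. We have
$$f(x_k)-f(x_{k+1})=\tfrac12a_k\tau_k^2+O(\tau_k^4),\qquad-g_k^Td=a_k\tau_k^2+O(\tau_k^3).$$
Every unit step is therefore accepted when $y_0$ is small, and $\{x_k\}$ is a run of the method on $f$. It converges to a solution $\bar x$ with $\|\bar x\|\le\frac12$. By (4.4), $G(\bar x)=\mathrm{diag}(0,aA)$ with $a=\lim a_k\in[1,1.1]$.

*The zeros.* Put $\varrho=4N_kz_{\delta_k}=O(N_k\gamma_k)$. Theorem 3.4 gives $N_k\varrho\to0$. All zeros of $P$ are real and at least $\mu_k$.

Suppose that fewer than $\delta_k$ of them are at most $\varrho$. Then $P=R\tilde R$, where $R\in\mathcal P_{\delta_k-1}$ and $\tilde R(z_i)\ge(1-\frac1{4N_k})^{N_k}\ge\frac34$ for all $i$. By (4.6), this gives $\|r\|>\eta_k$, which is false. On the other hand, the Krylov space lies in the sum of $Y$ and the $\delta_k$ coordinate axes supporting $w$. By Lemma 2.1(ii) and the min–max principle, at most $\delta_k$ zeros of $P$ are below $1$. So for large $k$, exactly $\delta_k$ zeros lie in $[\mu_k,\varrho]$ and the others are at least $1$.

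On the circle $|z|=3\varrho$, each small zero $\theta$ satisfies $|1-(z+\mu_k)/\theta|\ge2$. The remaining factors of $P(z+\mu_k)$ have a product of modulus at least $(1-4\varrho)^{N_k}\ge\frac12$. Hence $|zP(z+\mu_k)|\ge3\varrho>\mu_k$ on this circle. By Rouché's theorem, the right side of (4.8) has $\delta_k+1$ zeros inside it. One of them is $-\mu_k$, and the others give $\delta_k$ zeros of $S_k$ of modulus at most $3\varrho$. □

The next theorem shows that parts (i) and (iv) of Theorem 3.4 are sharp. Each dimension of the solution set can add one full unit to the cost of every outer iteration.

**Theorem 4.6** *Let $\beta=2$ and $\kappa>1$.*

(i) *For all $C,C_1>0$ and every integer $\delta\ge1$, there are a function satisfying Assumption A with $\dim\ker G(\bar x)=\delta$ and a run converging to $\bar x$ with exact factor $\delta+1$.*

(ii) *There are $c,L>0$, depending only on $\kappa$, such that the following holds whenever $C\le C_1\le c$. Some function satisfying Assumption A with this $L$, with $m\in[1,1.1]$ and with $M=\kappa m$ has a run whose exact factor is at least $c\,C_1^{-1/2}\log(1/C)$.*

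*Proof* For (i), scale so that $C$ is small enough for (4.5) to hold with $\delta(\gamma)=\delta$. Then apply Lemmas 4.5 and 4.1.

For (ii) we do not scale. If $c$ is small, then $\xi=C_1$ and $c_1\sqrt\xi/C\ge c_1C^{-1/2}\ge C^{-1/4}$. So (4.5) holds with
$$\delta=\Big\lfloor\frac{\log(1/C)}{4c_2\sqrt{C_1}}\Big\rfloor\ge1,$$
and the same two lemmas apply. □

On the class in part (ii), the bound (3.1) is $O(C_1^{-1/2}\log(1/C))$. The two estimates thus agree up to a factor depending only on $\kappa$, which we have not tried to optimize.

Our last theorem shows that Corollary 3.5 fails for every exponent larger than the one used in [10].

**Theorem 4.7** *Let $\beta>2$, $\kappa>1$ and $C,C_1>0$. There are a function satisfying Assumption A, with $\delta=\infty$, and a run converging to $\bar x$ such that*
$$\gamma_{k+1}=\Theta(\gamma_k^2),\qquad W_k=\Theta\big(\log^2(1/\gamma_k)\big).$$

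*Proof* Take
$$\delta(\gamma)=\Big\lceil\frac{(\beta-2)\log(1/\gamma)}{2c_2\sqrt{C_1}}\Big\rceil .$$
The right side of (4.5) is then at least a constant times $\gamma^{(\beta-2)/2}$, so Lemma 4.5 applies. In (4.7) we have $\|r_y\|=o(\gamma_k^2)$ and $\|y_k\|=\Theta(\gamma_k)$. Hence $\gamma_{k+1}=\Theta(\gamma_k^2)$ and $\ell_{k+1}\sim2\ell_k$. By (4.1),
$$W_k\ge(1-o(1))\,\delta_{k-1}\ell_{k-1}=\Omega(\ell_k^2).$$
The last statement of Theorem 3.4 gives $W_k=O(\ell_k^2)$. □

We finish by returning to $R^n$. The functions above depend on $y$ only through $\|y\|^2$ and $y^TAy$. If $y_0$ is constant, every inner product in $Y$ formed during the first $k$ outer iterations is the integral of a polynomial of degree at most $2W_k+3$. Replace Lebesgue measure by the Gauss–Legendre rule with $W_k+2$ nodes, and restrict $t$ to the finitely many coordinates in use. The resulting function satisfies Assumption A with the same constants, and its first $k$ outer iterations have the same gradient norms and the same numbers of inner steps. For the examples of Theorems 4.3 and 4.6, the dimension needed is only $O(\log(1/\gamma_k))$.
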